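# Sharp Convergence Rates of Non-adaptive Polynomial Schemes for the Principal Eigenvalue Problems of Perron-like Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang found polynomials $p_n$, independent of the matrix, such that $p_n(A)$ singles out the principal eigenvalue of every Perron-like matrix $A$. We determine how fast such non-adaptive schemes can converge, asymptotically in the degree. Let $K$ be a compact convex set with nonempty interior, symmetric about the real axis. For schemes that converge on all Perron-like matrices with spectrum in $K$, one explicit linear inequality characterizes the attainable rates at semisimple principal eigenvalues. In particular, the best rate proportional to the spectral gap $\delta$ is $\delta/(2\operatorname{cap}K)$. If the largest principal Jordan block has size $\nu\ge2$, the best worst-case asymptotic error of the Rayleigh quotient at degree $n$ is $2(\nu-1)\operatorname{cap}K/n$. One explicit scheme attains both constants. A scheme that converges on *all* Perron-like matrices can converge geometrically only when the non-principal eigenvalues lie in a set of capacity zero.

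## 1. Introduction

Polynomial iteration is among the oldest ways of computing an extreme eigenvalue. It includes the power method, Chebyshev and Faber acceleration [6, 15], and restarted Krylov methods [2]. The theory of these methods starts from a compact set that contains the unwanted eigenvalues and omits the wanted one. The best rate is then given by the Green function of that set; see [2, 5], and [4] for recent lower bounds of this kind for linear systems. A drawback is that the separating set is seldom known, and a filter designed for the wrong set may select the wrong eigenvalue.

Li and Wang [9] avoid this difficulty for *Perron-like* matrices. These are the real matrices with a real *principal eigenvalue* $s$ that exceeds the real parts of all other eigenvalues. Their basic schemes have the form
$$W_n=\frac{p_n(A)V}{\|p_n(A)V\|},\qquad s_n=\langle AW_n,W_n\rangle,\tag{1.1}$$
where the $p_n$ do not depend on $A$, and they converge for every Perron-like matrix. Their iterative scheme uses $p_n=T_n^n$, where $T_n$ is the Taylor polynomial of $e^z$. In terms of the degree $d=n^2$, its error is $O(e^{-c\sqrt d})$ if $s$ is semisimple and $O(d^{-1/2})$ otherwise.

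In this work we find how far these results can be improved by any choice of the $p_n$. Cost is measured by the degree, as is appropriate when $A$ is applied to vectors. The results are asymptotic and assume exact arithmetic. They do not bound the cost of repeated squaring, or of methods that adapt to $A$, such as Arnoldi's method, the combined method of [9, Section 7] and the shifted solves of [8].

We now describe the results and the plan of the paper. Section 2 contains preliminaries. Let $K$ be a compact convex set with nonempty interior, symmetric about $\mathbb R$. Write $K\cap\mathbb R=[a,b]$, and let $\kappa$ be the logarithmic capacity of $K$. A scheme with $\deg p_n\le d_n$ is *universal on $K$* if the residual $\epsilon_n=\|(A-sI)W_n\|$ tends to zero for every Perron-like $A$ with spectrum in $K$. Let $R(s,x)$ be the exponential rate per degree that it guarantees when $s$ is semisimple and the other eigenvalues have real parts at most $x$.

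In Section 3 we introduce the function
$$M(x)=2\kappa-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(x-\operatorname{Re}\Psi(e^{\mathrm i\theta}))_+}{1-\cos\theta}\,d\theta,\qquad a\le x<b,\tag{1.2}$$
where $\Psi$ is the exterior conformal map of $K$. Section 4 contains the main result. For every scheme universal on $K$ there is a positive measure $\lambda$ on $[a,b)$ such that
$$\int M\,d\lambda\le1,\qquad R(s,x)\le\int_x^s\lambda([a,y])\,dy\quad(a<x<s\le b).\tag{1.3}$$
Conversely, for every $\lambda$ with $\int M\,d\lambda\le 1$, one universal scheme achieves all these rates at once. It follows that, over the schemes universal on $K$,
$$\max R(s,x)=\frac{s-x}{M(x)},\qquad \max\ \inf_{x<s}\frac{R(s,x)}{s-x}=\frac1{2\kappa}.\tag{1.4}$$

Section 5 treats the non-semisimple case. For every scheme universal on $K$ and every $\nu\ge2$,
$$\sup_A\ \limsup_{n\to\infty}d_n|s_n-s|\ge2\kappa(\nu-1),\tag{1.5}$$
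where $A$ ranges over scaled Jordan blocks of size $\nu$ with eigenvalue in $K$. In Section 6 we give an explicit scheme that attains both (1.5) and the constant $1/(2\kappa)$. It interpolates an exponential at nodes obtained from Kepler's equation.

Section 7 returns to the setting of [9], where no set $K$ is given. There no scheme can guarantee geometric convergence, or the error $O(1/d_n)$ at Jordan blocks. We also show that on the unit disc, universal schemes made of powers of Taylor polynomials have rates smaller than that of the scheme of Section 6 by a factor of at least $1.79$.

The closest earlier work is that of Pritsker and Varga [12, 13] on approximation by weighted polynomials such as $e^{-nz}P_n(z)$. Our constructions follow their method, and $1/(2\kappa)$, viewed as an approximation threshold, is implicit in their criterion. To our knowledge, the characterization (1.3) and the optimality statements (1.4) and (1.5) are new. In these statements $p_n$ is not assumed to approximate any function.

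## 2. Preliminaries

### 2.1 Basic notions and notations

• **Matrices.** We use the Frobenius inner product and norm. Let $A$ be a Perron-like matrix of order $m$. For an eigenvalue $\mu$, let $\nu_\mu$ be the size of its largest Jordan block. The number $\nu=\nu_s$ is the *cyclic order*, and $s$ is semisimple if $\nu=1$. The *gap* is $\delta=s-\max_{\mu\ne s}\operatorname{Re}\mu$. If $s$ is the only eigenvalue, terms that refer to the others are omitted.

The initial matrix $V$ is any real matrix with $m$ rows such that $q(A)V=0$ implies $q(A)=0$ for polynomials $q$. Nonsingular matrices and generic vectors qualify.

• **Regions.** Throughout, $K$ is as in the introduction, and $\mathcal P(K)$ is the class of Perron-like matrices with spectrum in $K$. The projection of $K$ on $\mathbb R$ is $[a,b]$, and $(a,b)$ lies in the interior of $K$.

• **Schemes.** A *scheme* is a sequence of nonzero real polynomials $p_n$, together with positive integers $d_n\ge\deg p_n$ tending to infinity. We define $W_n$ and $s_n$ by (1.1) and put $\epsilon_n=\|(A-sI)W_n\|$. Then $|s_n-s|\le\epsilon_n$. If $p_n(A)=0$, we set $\epsilon_n=1$.

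**Definition 2.1.** A scheme *converges on $A$* if $\epsilon_n\to0$. It is *universal on $K$* if it converges on every $A\in\mathcal P(K)$. For $a<x<s\le b$, its *rate* is
$$R(s,x)=\inf_A\ \liminf_{n\to\infty}\frac{-\log\epsilon_n}{d_n}.$$
The infimum is over all $A\in\mathcal P(K)$ with semisimple principal eigenvalue $s$ whose other eigenvalues satisfy $\operatorname{Re}\mu\le x$.

By the next lemma, these notions do not depend on $V$.

**Lemma 2.2.** *Put $S(p)=\sum_{\mu\ne s}\sum_{k<\nu_\mu}|p^{(k)}(\mu)|$. With constants independent of the real polynomial $p$,*
$$\|p(A)V\|\asymp\sum_{k\le\nu-1}|p^{(k)}(s)|+S(p),\qquad \|(A-sI)p(A)V\|\asymp\sum_{k\le\nu-2}|p^{(k)}(s)|+S(p).$$

**Proof.** In each relation the two sides are seminorms with the same null space on the finite-dimensional space of polynomials modulo the minimal polynomial of $A$. ∎

• **Test matrices.** For $\operatorname{Re}\mu<s$, let $A_{s,\mu}$ be a real normal $3\times3$ matrix with eigenvalues $s,\mu,\bar\mu$. If a scheme converges on $A_{s,\mu}$, then Lemma 2.2 gives
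$$|p_n(\mu)|\le C\epsilon_n|p_n(s)|\quad\text{for large }n.\tag{2.1}$$

### 2.2 Tools from potential theory

Let $\mathcal L$ be the class of subharmonic functions $u\not\equiv-\infty$ on $\mathbb C$ with $u(z)\le\log|z|+O(1)$ at infinity. A *polar* set is a set of capacity zero. We use the following standard facts; see [7, Chapter III], [14, Chapter 3] and [1, Chapter 7].

**(P1)** If $u_n\in\mathcal L$ and $\max_{|z|\le1}u_n=0$, then a subsequence converges in $L^1_{\rm loc}$ to some $u\in\mathcal L$.

**(P2)** Let $u_n,u\in\mathcal L$ and $u_n\to u$ in $L^1_{\rm loc}$. Then $\limsup u_n\le u$ everywhere, with equality outside a polar set. Moreover, for compact $E$ and continuous $Q$,
$$\limsup_n\max_E(u_n-Q)\le\max_E(u-Q).$$

**(P3)** A nondegenerate segment $E$ is not polar. If $u\in\mathcal L$, $z_0\in E$ and $Z$ is polar, then $u(z_0)=\limsup u(z)$ as $z\to z_0$ in $E\setminus(Z\cup\{z_0\})$.

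When proving bounds for a given scheme, we scale $p_n$ so that $\max_{|z|\le1}|p_n|=1$ and put $u_n=d_n^{-1}\log|p_n|$. A subsequential limit given by (P1) is called a *limit potential* of the scheme.

Let $\Psi(w)=\kappa w+\kappa_0+O(1/w)$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$. It extends homeomorphically to the boundary, with $\Psi(1)=b$ and $\Psi(-1)=a$. By symmetry and convexity,
$$\xi(\theta):=\operatorname{Re}\Psi(e^{\mathrm i\theta})$$
is even, and nonincreasing on $[0,\pi]$. Put $\Gamma_\tau=\Psi(\{|w|=e^\tau\})$. The classical growth and distortion theorems [11] give
$$\operatorname{dist}(\Gamma_\tau,K)\ge\kappa\tau^2,\qquad\operatorname{length}(\Gamma_\tau)=O(1/\tau)\qquad(0<\tau\le1).\tag{2.2}$$
For $w=e^{\tau+\mathrm i\phi}$ with $\tau>0$, the Poisson integral of $h$ is
$$P[h](w)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sinh\tau}{\cosh\tau-\cos(\theta-\phi)}\,h(\theta)\,d\theta .$$

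## 3. A Fundamental Inequality

### 3.1 Profiles and their cost

A *profile* is a continuous, convex, nondecreasing function $f$ on $[a,b]$. It can be written as
$$f(t)=f(a)+\int_{[a,b)}(t-x)_+\,d\lambda(x),\qquad \lambda([a,x])=f'(x+).\tag{3.1}$$
Its *cost* is $\mathcal C(f)=\int M\,d\lambda$. By (1.2), $M$ is finite, concave and nonincreasing, and $M(a)=2\kappa$. Thus an affine profile of slope $c$ has cost $2\kappa c$.

We call $f$ *tame* if it is affine near $b$. A tame profile is extended to $\mathbb R$ by (3.1).

**Example 3.1.** Let $K$ be the ellipse centred at $0$ with real semi-axis $\alpha$ and imaginary semi-axis $\beta$. Then $2\kappa=\alpha+\beta$ and $\xi(\theta)=\alpha\cos\theta$. Integration gives
$$M(\alpha\cos\vartheta)=\beta+\frac{\alpha}{\pi}(\vartheta+\sin\vartheta),\qquad0<\vartheta\le\pi.\tag{3.2}$$

**Lemma 3.1.** *The function $M$ is positive. If $f$ is a tame profile, then*
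$$D_f(w):=f(\operatorname{Re}\Psi(w))-P[f\circ\xi](w),\qquad|w|>1,$$
*satisfies*
$$D_f(w)\le D_f(|w|),\qquad\lim_{w\to1}\frac{D_f(w)}{\log|w|}=\mathcal C(f).\tag{3.3}$$

**Proof.** First let $f(t)=(t-x)_+$ with $a\le x<b$, and write $D_x$ for $D_f$. We have
$$\operatorname{Re}\Psi(w)-P[\xi](w)=\kappa\operatorname{Re}(w-1/w),$$
because the difference of the two sides is bounded and harmonic and vanishes on the circle. Also $(t-x)_+=t-x+(x-t)_+$. Hence, whenever $\operatorname{Re}\Psi(w)\ge x$,
$$D_x(w)=\sinh\tau\left(2\kappa\cos\phi-\frac1{2\pi}\int_{-\pi}^\pi\frac{(x-\xi(\theta))_+}{\cosh\tau-\cos(\theta-\phi)}\,d\theta\right).\tag{3.4}$$
The numerator in the integral vanishes near $\theta=0$. So $D_x(w)/\tau\to M(x)$ as $w\to1$, uniformly for $x$ in compact subsets of $[a,b)$.

Since $\Psi(e^\tau)>b$, we have
$$D_x(e^\tau)\ge P[b-\max(\xi,x)](e^\tau)\ge\frac{\tanh(\tau/2)}{2\pi}\int_{-\pi}^\pi\bigl(b-\max(\xi,x)\bigr)\,d\theta>0.$$
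Dividing by $\tau$ and letting $\tau\to0$ gives $M(x)>0$.

We now show that $D_x(w)\le D_x(|w|)$. If $\operatorname{Re}\Psi(w)<x$, then $D_x(w)\le0$ and we are done. Otherwise (3.4) holds at both $w$ and $|w|$. The superlevel sets of $(x-\xi)_+$ are arcs centred at $\pi$. The integral of the kernel over such an arc is smallest for $\phi=0$, since the arc then carries the smallest values of the kernel. So $\phi=0$ maximizes the right side of (3.4).

The general case follows by integrating in $x$ against $\lambda$. ∎

### 3.2 The inequality and its converse

**Theorem 3.2.** *Let $f$ be a profile.*

1. *If some $u\in\mathcal L$ satisfies $u(z)\le f(\operatorname{Re}z)$ on $K$ and $u(b)=f(b)$, then $\mathcal C(f)\le1$.*
2. *Suppose that $f$ is tame and $\mathcal C(f)<1$. Then there are a conjugation-invariant probability measure $\sigma$ on $K$, a constant $c$ and $\tau>0$ such that $u(z)=c+\int\log|z-\zeta|\,d\sigma(\zeta)$ is continuous, equals $f(\operatorname{Re}z)$ on $K$, and exceeds $f(\operatorname{Re}z)$ on $\Gamma_\tau$.*

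**Proof.** (1) Suppose first that $f$ is tame. The function $u(\Psi(w))-\log|w|-P[f\circ\xi](w)$ is subharmonic and bounded above on $|w|>1$, and its upper limits on the circle are at most $0$. It is therefore nonpositive. In other words,
$$u(z)-f(\operatorname{Re}z)\le\log|w|-D_f(w),\qquad z=\Psi(w).$$
If $\mathcal C(f)>1$, then by (3.3) the right side is negative for $w$ near $1$. So on a small disc about $b$, the function $u(z)-f(\operatorname{Re}z)$ is nonpositive, and it is negative outside $K$. It vanishes at $b$, and it is subharmonic because $f$ is affine near $b$. This contradicts the maximum principle.

For general $f$, replace $f$ on $[b',b]$ by its chord, where $a<b'<b$. This gives a tame profile $\tilde f\ge f$ with $\tilde f(b)=f(b)$, whose measure agrees with $\lambda$ on $[a,b')$. Hence $\int_{[a,b')}M\,d\lambda\le\mathcal C(\tilde f)\le1$. Let $b'\to b$.

(2) Define $u=f(\operatorname{Re}z)$ on $K$, and $u(\Psi(w))=P[f\circ\xi](w)+\log|w|$ outside $K$. This function is continuous. By (3.3), for $|w|$ close to $1$ and $z=\Psi(w)$,
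$$u(z)-f(\operatorname{Re}z)\ge\log|w|-D_f(|w|)>0.$$
Thus, near $K$, $u$ majorizes the subharmonic function $f(\operatorname{Re}z)$, with equality on $K$. So $u$ has the local sub-mean property on $K$. Outside $K$ it is harmonic, and $u-\log|z|$ is bounded at infinity. Its Riesz measure $\sigma$ is therefore a symmetric probability measure on $K$. The difference between $u$ and the potential of $\sigma$ is bounded and harmonic, hence constant. ∎

**Remark 3.3.** This is an equilibrium problem with the external field $f(\operatorname{Re}z)$; see [16], and [12, 13] for harmonic fields. In general one must check that a density is positive along the whole boundary. Lemma 3.1 reduces this check to the single point $b$.

## 4. The Attainable Rates in the Semisimple Case

### 4.1 A bound for all universal schemes

**Lemma 4.1.** *Let $u$ be a limit potential of a scheme, $a<x\le s\le b$, and $0\le\rho<\infty$. Suppose that for each $\mu\in K$ with $\operatorname{Re}\mu<x$, the scheme converges on $A_{s,\mu}$ and $\epsilon_n\le e^{-(\rho-o(1))d_n}$. Then*
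$$u(z)\le u(s)-\rho\qquad(z\in K,\ \operatorname{Re}z\le x).$$

**Proof.** By (2.1), $u_n(\mu)\le u_n(s)-\rho+o(1)$. By (P2), $u(\mu)\le u(s)-\rho$ for all such $\mu$ outside a polar set. Apply (P3) to a segment joining $z$ to a different point of $(a,x)$. ∎

**Theorem 4.2.** *Let $u$ be a limit potential of a scheme universal on $K$. Then $f=u|_{[a,b]}$ is a profile, $\mathcal C(f)\le1$, and*
$$R(s,x)\le f(s)-f(x),\qquad a<x<s\le b.$$

**Proof.** Lemma 4.1 with $x=s$ and $\rho=0$ gives
$$u(z)\le f(s)\qquad(z\in K,\ \operatorname{Re}z\le s,\ a<s\le b).\tag{4.1}$$
So $f$ is nondecreasing. It is finite on $(a,b]$ because $u$ is finite almost everywhere.

Suppose that $f$ is not convex on $(a,b)$. Then there are $a<x_1<x_2<b$ and an affine $\ell$ such that $f-\ell$ vanishes at $x_1$ and $x_2$ and is positive somewhere between them. By upper semicontinuity, $f-\ell$ has a largest maximizer $x_0$ on $[x_1,x_2]$, and $x_1<x_0<x_2$. By (4.1), the subharmonic function $u(z)-\ell(\operatorname{Re}z)$ has a local maximum at $x_0$. It is then constant near $x_0$, contrary to the choice of $x_0$.

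Hence $f$ is convex on $(a,b)$ and has finite limits at both ends. By (P3), these limits are $u(a)$ and $u(b)$. So $f$ is a profile, and $u\le f(\operatorname{Re}z)$ on $K$. Theorem 3.2 gives $\mathcal C(f)\le1$. Finally, Lemma 4.1 with $z=x$ gives $\rho\le f(s)-f(x)$ for every finite $\rho\in[0,R(s,x)]$. ∎

The proof uses only normal matrices of order three. The step from (4.1) to convexity is the classical argument for ridge functions; see [10].

### 4.2 Every admissible profile is attained

**Theorem 4.3.** *Let $f$ be a profile with $\mathcal C(f)\le1$. There is a scheme with $d_n=n$, universal on $K$, such that $R(s,x)\ge f(s)-f(x)$ for all $a<x<s\le b$.*

**Proof.** We may assume that $f(a)=0$.

*Step 1: piecewise affine profiles.* For $j\ge3$ put $x_i=a+i(b-a)/j$ and
$$f_j(t)=\frac{(t-a)_+}{2\kappa j}+\Bigl(1-\frac2j\Bigr)\sum_{i=1}^{j-1}\lambda([x_{i-1},x_i))\,(t-x_i)_+ .$$
Since $M$ is nonincreasing, $\mathcal C(f_j)\le1-1/j$. By dominated convergence, $f_j\to f$ pointwise on $[a,b]$.

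Let $\ell_1,\dots,\ell_j$ be the affine pieces of $f_j$ on $[a,b]$. Their slopes are at least $1/(2\kappa j)$. Put
$$F_n(z)=\sum_{i=1}^je^{n\ell_i(z)},\qquad Q(z)=f_j(\operatorname{Re}z).$$
Then $|F_n^{(k)}|\le C_{j,k}n^ke^{nQ}$ on $\mathbb C$. On $[a,b]$ we have
$$F_n\ge e^{nf_j},\qquad F_n^{(k+1)}\ge\frac n{2\kappa j}F_n^{(k)}>0.\tag{4.2}$$

*Step 2: interpolation for fixed $j$.* Take $u,\sigma,c,\tau$ from Theorem 3.2(2), applied to $f_j$. For each $n$ choose a conjugation-invariant multiset $z_1,\dots,z_n$ in $K$, so that the normalized counting measures tend weakly to $\sigma$. Put $\omega_n(z)=e^{nc}\prod_i(z-z_i)$. Then $n^{-1}\log|\omega_n|\to u$ in $L^1_{\rm loc}$, and uniformly on $\Gamma_\tau$.

Let $p_{n,j}$ be the real polynomial of degree less than $n$ that interpolates $F_n$ at these nodes. For $z'$ inside $\Gamma_\tau$, Hermite's formula reads
$$F_n(z')-p_{n,j}(z')=\frac1{2\pi\mathrm i}\int_{\Gamma_\tau}\frac{\omega_n(z')F_n(\zeta)}{\omega_n(\zeta)(\zeta-z')}\,d\zeta.\tag{4.3}$$
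Let $3\eta=\min_{\Gamma_\tau}(u-Q)>0$. Choose $0<r<\operatorname{dist}(\Gamma_\tau,K)$ such that $u(z')\le Q(z)+\eta$ whenever $z\in K$ and $|z'-z|\le r$. By (P2), the modulus of (4.3) is at most $e^{n(Q(z)-2\eta+o(1))}$, uniformly in such $z$ and $z'$. Cauchy's estimate gives, for each fixed $k$ and large $n$,
$$|F_n^{(k)}-p_{n,j}^{(k)}|\le e^{n(Q-\eta)}\quad\text{on }K.$$
By Step 1, there is therefore $n_j\ge j^2$ such that
$$|p_{n,j}^{(k)}(z)|\le n^{k+1}e^{nQ(z)},\qquad p_{n,j}(s)\ge\tfrac12e^{nf_j(s)},\qquad p_{n,j}^{(k+1)}(s)\ge\sqrt n\,p_{n,j}^{(k)}(s)\tag{4.4}$$
for all $n\ge n_j$, $k\le j$, $z\in K$ and $s\in[a,b]$.

*Step 3: the scheme.* Take the $n_j$ strictly increasing. Put $p_n=p_{n,j}$ for $n_j\le n<n_{j+1}$, and $p_n=1$ for $n<n_3$. Let $A\in\mathcal P(K)$, with non-principal eigenvalues in $\operatorname{Re}z\le x<s$. For large $n$, Lemma 2.2 and (4.4) give
$$\epsilon_n\le C\left((\nu-1)n^{-1/2}+n^me^{-n(f_j(s)-f_j(x))}\right).$$
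Since $n\ge j^2$, we have $n(f_j(s)-f_j(x))\ge\sqrt n\,(s-x)/(2\kappa)$. So the scheme is universal. For $\nu=1$, the asserted rate follows from $f_j\to f$. ∎

### 4.3 Sharp constants

Parts (2) and (3) of the next theorem do not assume universality. They show that the constant $1/(2\kappa)$ persists in the worst case if either $s$ or a small gap is known beforehand.

**Theorem 4.4.**

1. *For fixed $a<x<s\le b$, the maximum of $R(s,x)$ over schemes universal on $K$ is $(s-x)/M(x)$.*
2. *Some universal scheme has $R(s,x)\ge(s-x)/(2\kappa)$ for all $s,x$. If any scheme has $R(b,x)\ge c(b-x)$ for all $x\in(a,b)$, then $c\le1/(2\kappa)$.*
3. *Let $\rho(\delta)$ be the supremum over all schemes of $\inf_{a+\delta<s\le b}R(s,s-\delta)$. Then $\rho(\delta)/\delta\to1/(2\kappa)$ as $\delta\to0$.*

**Proof.** (1) We have
$$(s-y)_+-(x-y)_+\le\frac{s-x}{M(x)}M(y),\qquad a\le y<b.$$
For $y\le x$ this holds because $M$ is nonincreasing. For $y>x$ it holds because $M$ is concave and positive. Integrate against $\lambda$ and use Theorem 4.2. For equality, apply Theorem 4.3 to $f(t)=(t-x)_+/M(x)$.

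(2) For the first assertion, apply Theorem 4.3 to $f(t)=t/(2\kappa)$. For the second, let $c>0$ and let $u$ be a limit potential. Lemma 4.1 with $s=b$ and $a<x\le b$ gives
$$u(z)\le u(b)-c(b-\operatorname{Re}z),\qquad z\in K.\tag{4.5}$$
In particular $u(b)$ is finite. Theorem 3.2(1) now gives $2\kappa c\le1$.

(3) By (2), $\rho(\delta)\ge\delta/(2\kappa)$. Suppose that $\rho(\delta_j)>c\delta_j$ for some $c>0$ and $\delta_j\to0$. Let $v_j$ be a limit potential of a scheme that witnesses this inequality.

Fix $z\in K$ with $a<\operatorname{Re}z<b$, and put $k=\lfloor(b-\operatorname{Re}z)/\delta_j\rfloor$, which is positive for large $j$. Apply Lemma 4.1 with $s=b-i\delta_j$ and $x=s-\delta_j$ for $0\le i<k$. Adding the results gives $v_j(z)\le v_j(b)-ck\delta_j$.

After adding constants to the $v_j$, (P1) provides a subsequential limit $u$. By (P2) and (P3), $u$ satisfies (4.5). Hence $c\le1/(2\kappa)$. ∎

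## 5. A Lower Bound for Non-semisimple Principal Eigenvalues

In this section the scheme is universal on $K$, $u$ is a limit potential, and $f=u|_{[a,b]}$. Fix $\nu\ge2$. Let $N$ be the nilpotent Jordan block of size $\nu$, take $V=I$, and put $q_n=p_n^{(\nu-2)}$.

### 5.1 Two lemmas

**Lemma 5.1.** *Fix $s\in(a,b)$. Let $L(\eta)=\limsup d_n|s_n-s|$ for $A=sI+\eta N$, and suppose that $L(\eta)<\infty$ for every $\eta>0$. Then $p_n(s)/q_n'(s)\to0$, and*
$$(\nu-1)\limsup_n d_n\left|\frac{q_n(s)}{q_n'(s)}\right|$$
*is finite and at most $\sup_\eta L(\eta)$.*

**Proof.** Write $c_k=p_n^{(k)}(s)/k!$. Convergence and Lemma 2.2 give $c_k/c_{\nu-1}\to0$ for $k\le\nu-2$, which proves the first assertion.

We have $p_n(A)=\sum_kc_k\eta^kN^k$. The powers of $N$ are orthogonal, and $\|N^k\|^2=\nu-k$. Hence
$$d_n(s_n-s)=(1+o(1))\sum_{k=0}^{\nu-2}(\nu-1-k)\,\frac{d_nc_kc_{k+1}}{c_{\nu-1}^2}\,\eta^{-2(\nu-2-k)}.$$
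The sum is a polynomial in $\eta^{-2}$ of degree at most $\nu-2$. It is bounded in $n$ for each $\eta$, so its coefficients are bounded in $n$. Its constant term is $(\nu-1)d_nq_n(s)/q_n'(s)$. Let $n\to\infty$ and then $\eta\to\infty$. ∎

**Lemma 5.2.** *Let $c>0$. Suppose that, for all large $n$,*
$$|q_n'|\ge c\,d_n|q_n|\quad\text{and}\quad|q_n'|\ge|p_n|\tag{5.1}$$
*on a fixed nondegenerate interval $J\subset(a,b)$. Then $f$ has slope at least $c$ on a subinterval of $J$.*

**Proof.** By (5.1), $q_n$ is nonconstant and $|q_n|$ has no local maximum inside $J$. So $|q_n|$ is monotone on one half $J'$ of $J$. Refine the subsequence that defines $u$ so that $J'$ and the direction of monotonicity are fixed. On $J'$, a shift by $h>0$ then changes $\log|q_n|$ by at least $cd_nh$, always in the same direction.

We claim that, for every nondegenerate compact interval $E\subset J'$,
$$d_n^{-1}\log\max_E|q_n|\longrightarrow\max_Ef.$$
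The upper bound follows from Cauchy's estimate, (P2) and the upper semicontinuity of $u$. For the lower bound, (5.1) and Markov's inequality give
$$\max_E|p_n|\le\max_E|q_n'|\le Cd_n^2\max_E|q_n|.$$
Moreover $\max_Eu_n\to\max_Ef$. Indeed, (P2) applies to every further subsequence, a polar set contains no interval, and $f$ is continuous. This proves the claim.

Compare $E$ with $E+h$, and shrink $E$ to a point $x$. We obtain $|f(x+h)-f(x)|\ge ch$ inside $J'$. Since $f$ is nondecreasing, the lemma follows. ∎

### 5.2 The lower bound

**Theorem 5.3.** *Let the scheme be universal on $K$, let $\nu\ge2$, and let $0<L<2\kappa(\nu-1)$. Then there are $s\in(a,b)$ and $\eta>0$ such that, for $A=sI+\eta N$ and $V=I$,*
$$\limsup_{n\to\infty}d_n|s_n-s|>L.$$

**Proof.** Suppose not, and choose $c$ with $1/(2\kappa)<c<(\nu-1)/L$. Let $E_k$ be the closed set of real points at which (5.1) holds for all $n\ge k$. By Lemma 5.1, these sets cover $(a,b)$. By Baire's theorem, every subinterval of $(a,b)$ contains an interval that lies in some $E_k$.

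Lemma 5.2 shows that $f$ has slope at least $c$ arbitrarily near $a$. Hence $\lambda(\{a\})=f'(a+)\ge c$, and $\mathcal C(f)\ge2\kappa c>1$. This contradicts Theorem 4.2. ∎

## 6. An Explicit Optimal Scheme

### 6.1 Relative approximation of the exponential

The following lemma is a variant of the computation in [9, Section 3].

**Lemma 6.1.** *Let $A$ be Perron-like and $t_n\to\infty$. Suppose that, for every $k$,*
$$p_n^{(k)}(z)=t_n^ke^{t_nz}(1+o(1))\tag{6.1}$$
*on the spectrum of $A$. Then $\epsilon_n\to0$ and $t_n(s_n-s)\to\nu-1$. If $\nu=1$, then $\epsilon_n\le Ct_n^me^{-\delta t_n}$.*

**Proof.** Let $Y=\Pi V$, where $\Pi$ is the spectral projection for $s$. The matrix $B=(A-sI)^{\nu-1}Y$ is nonzero by the assumption on $V$. We have
$$e^{-t_ns}p_n(A)V=\sum_{k<\nu}(1+o(1))\frac{t_n^k}{k!}(A-sI)^kY+O(t_n^me^{-\delta t_n}),$$
where the factors $1+o(1)$ are scalars. This matrix equals $t_n^{\nu-1}(B+o(1))/(\nu-1)!$. Its product with $A-sI$ is $t_n^{\nu-2}(B+o(1))/(\nu-2)!$ if $\nu\ge2$, and $O(t_n^me^{-\delta t_n})$ if $\nu=1$. All the assertions follow. ∎

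### 6.2 The scheme

**Step 1.** For $n\ge2$, put $d_n=n$, $\gamma=1-n^{-1/2}$ and $t_n=\gamma n/(2\kappa)$.

**Step 2.** Solve Kepler's equation
$$\theta_j-\gamma\sin\theta_j=\frac{(2j-1)\pi}{n},\qquad j=1,\dots,n,$$
and put $z_j=\Psi(e^{\mathrm i\theta_j})$.

**Step 3.** Let $p_n$ be the polynomial of degree less than $n$ that interpolates $e^{t_nz}$ at the $z_j$, and compute (1.1).

The nodes are symmetric about $\mathbb R$, so $p_n$ is real.

**Theorem 6.2.** *This scheme is universal on $K$. For every $A\in\mathcal P(K)$,*
$$n(s_n-s)\longrightarrow2\kappa(\nu-1).$$
*If $s$ is semisimple, then, with $C$ depending on $A$, $V$ and $K$,*
$$\epsilon_n\le Cn^m\exp\left(-\frac{\delta(n-\sqrt n)}{2\kappa}\right).$$

**Proof.** By Lemma 6.1, it suffices to prove (6.1) on $K$.

Fix $z=\Psi(w)$ with $w=e^{\tau+\mathrm i\phi}$ and $\tau>0$. The function
$$\log\frac{\Psi(\zeta)-z}{\kappa(\zeta-w)}=\Bigl(w+\frac{\kappa_0-z}{\kappa}\Bigr)\frac1\zeta+O(\zeta^{-2})$$
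is analytic for $|\zeta|>1$ and continuous up to the circle. Its first Fourier coefficients, together with those of $\log|w-e^{\mathrm i\theta}|$, give
$$\int_0^{2\pi}\log|z-\Psi(e^{\mathrm i\theta})|\,\frac{1-\gamma\cos\theta}{2\pi}\,d\theta=\log\kappa+\tau-\gamma\sinh\tau\cos\phi+\frac{\gamma}{2\kappa}\operatorname{Re}(z-\kappa_0).$$

The circle splits into $n$ arcs of mass $1/n$ for this density, each containing one $\theta_j$. So $\sum_j\log|z-z_j|$ differs from $n$ times the integral by at most the total variation of $\log|z-\Psi(e^{\mathrm i\theta})|$. That variation is at most $\int_{\partial K}|d\zeta|/|z-\zeta|$.

By convexity, the part of $\partial K$ in a disc of radius $r$ has length at most $2\pi r$. Splitting into dyadic annuli about $z$ and using (2.2), we find that the variation is $O(\log n)$ for $1/n\le\tau\le1$. Thus the entire function
$$\Omega_n(z)=\kappa^{-n}e^{-t_n(z-\kappa_0)}\prod_j(z-z_j)$$
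satisfies
$$\log|\Omega_n(z)|=n(\tau-\gamma\sinh\tau\cos\phi)+O(\log n),\qquad1/n\le\tau\le1.$$

Taking $\tau=1/n$, we get $|\Omega_n|\le n^C$ on $\Gamma_{1/n}$, and hence inside it. Now take $\tau=n^{-1/4}$, so that $\gamma=1-\tau^2$. Since $\sinh\tau\le\tau+\tau^3/5$, we get
$$|\Omega_n|\ge n^{-C}e^{\frac45n^{1/4}}\quad\text{on }\Gamma_\tau.$$
By Hermite's formula and (2.2),
$$|1-e^{-t_nz}p_n(z)|=\left|\frac1{2\pi}\int_{\Gamma_\tau}\frac{\Omega_n(z)}{\Omega_n(\zeta)}\frac{d\zeta}{\zeta-z}\right|\le n^{C'}e^{-\frac45n^{1/4}}$$
whenever $\operatorname{dist}(z,K)\le\kappa/(2n^2)$. By Cauchy's estimate, every fixed derivative of $1-e^{-t_nz}p_n(z)$ tends to zero uniformly on $K$. Leibniz's rule gives (6.1). ∎

**Remark 6.3.** Polynomial approximation of the exponential on convex sets is well understood in the absolute error; see [3]. Here the relative error matters, because $s$ may lie near $a$, where $e^{t_nz}$ is smallest.

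## 7. Consequences for the Schemes of Li and Wang

### 7.1 Schemes without spectral information

**Theorem 7.1.** *Suppose that a scheme converges on every Perron-like matrix.*

1. *There is a polar set $Z$ such that $\limsup\epsilon_n^{1/d_n}=1$ for every Perron-like matrix with a non-principal eigenvalue outside $Z$.*
2. *For each $\nu\ge2$ there is a matrix $sI+\eta N$ of order $\nu$ for which, with $V=I$, $\limsup d_n|s_n-s|=\infty$.*

**Proof.** Let $u$ be a limit potential. For the disc $|z|\le r$, formula (3.2) gives $M\ge r$. So by Theorem 4.2, the slope of $u$ on $(-r,r)$ lies in $[0,1/r]$. Letting $r\to\infty$, we see that $u$ equals a constant $c_*$ on $\mathbb R$. By (4.1) and the maximum principle, $u\equiv c_*$.

(1) We work along the subsequence that defines $u$. Lemma 2.2, Cauchy's estimate and (P2) give $\|p_n(A)V\|\le e^{(c_*+o(1))d_n}$. Let $Z$ be the exceptional set in (P2), and let $\mu\notin Z$ be a non-principal eigenvalue. Then
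$$\|(A-sI)p_n(A)V\|\ge C^{-1}|p_n(\mu)|,\qquad\limsup u_n(\mu)=c_*.$$
Since $\epsilon_n$ is bounded, the assertion follows.

(2) Suppose not. By Lemma 5.1, for each $s\in(-1,1)$ there is an integer $k$ such that (5.1) holds at $s$ with $c=1/k$ for all $n\ge k$. By Baire's theorem, one $k$ serves on an interval. Lemma 5.2 then contradicts $u\equiv c_*$. ∎

Both parts are sharp. Let $t_n\to\infty$ with $t_n=o(n)$, and take $p_n(z)=T_n(t_nz)$, as in [9, Section 4]. For fixed $k$ and $z$,
$$|e^{-t_nz}T_{n-k}(t_nz)-1|\le e^{2t_n|z|}\frac{(t_n|z|)^{n-k+1}}{(n-k+1)!}\longrightarrow0.$$
So Lemma 6.1 applies to every Perron-like matrix, and $t_n/n$ may tend to zero as slowly as we wish.

### 7.2 Powers of Taylor polynomials

Once $K$ is known, Taylor polynomials lose a constant factor. Let $\beta_0=0.27846\ldots$ solve $\beta e^{1+\beta}=1$. The point $-\beta_0$ is where the Szegő curve crosses the negative axis; see [12].

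**Theorem 7.2.** *Let $K$ be the closed unit disc. Suppose that the scheme $p_n(z)=T_{k_n}(h_nz)^{j_n}$, with $h_n>0$ and $d_n=j_nk_n$, is universal on $K$. Then $R(s,x)\le\beta_0(s-x)$ for all $-1<x<s\le1$.*

**Proof.** For $y>0$ and $k\ge1$ put
$$r_k(y)=|e^{-y}-T_k(-y)|=\frac1{k!}\int_0^ye^{-t}(y-t)^k\,dt.$$
This function increases to infinity with $y$. Jensen's inequality gives
$$e^{-y/(k+2)}\le\frac{(k+1)!}{y^{k+1}}\,r_k(y)\le1.\tag{7.1}$$
Convergence on $A_{0,-1}$ forces $|T_{k_n}(-h_n)|\le1$, and hence $r_{k_n}(h_n)\le2$, for large $n$. Since $r_k(k)\to\infty$, the ratios $h_n/k_n$ are bounded.

Pass to a subsequence on which $h_n/k_n\to\beta$, the $u_n$ tend to a limit potential with profile $f$, and $k_n$ is either constant or tends to infinity. On $[0,1]$,
$$0\le u_n'(x)=\frac{h_n}{k_n}\,\frac{T_{k_n-1}(h_nx)}{T_{k_n}(h_nx)}\le\frac{h_n}{k_n}.$$
By (P2), the slope of $f$ is at most $\beta$ on $[0,1]$. By convexity, the same holds on $[-1,1]$. In view of Theorem 4.2, it remains to show that $\beta\le\beta_0$.

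**Case 1:** $k_n=k$ is constant. If $\beta>0$, then $f'(x)=\beta T_{k-1}(k\beta x)/T_k(k\beta x)$ on $(0,1)$. This is strictly decreasing, because $y^k/T_k(y)$ is strictly increasing. That contradicts convexity, so $\beta=0$.

**Case 2:** $k_n\to\infty$. If $\beta>\beta_0$, then $\log(e\beta x)>-\beta x$ for $x$ near $1$. For these $x$, (7.1) and Stirling's formula give
$$k_n^{-1}\log|T_{k_n}(-h_nx)|\longrightarrow\log(e\beta x).$$
Fix such an $x<1$. Then $|p_n(-1)|>|p_n(-x)|$ for large $n$ in the subsequence, which contradicts convergence on $A_{-x,-1}$. ∎

### 7.3 A worked example

**Example 7.1.** Let $K$ be the unit disc, $s=1$ and $x=\cos\vartheta$. Without the requirement of universality, the best rate is the Green function of $K\cap\{\operatorname{Re}z\le x\}$ at $1$. Mapping the exterior of this set to a sector shows that it equals $-\log\cos\frac{\pi\vartheta}{\pi+\vartheta}$. The table compares this value with Theorems 4.4, 6.2 and 7.2. Its entries are rounded values of the closed formulas.

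| $x$ | Green function rate | Best universal rate, $(1-x)/M(x)$ | Scheme of Section 6 | Bound for Taylor schemes |
|---|---|---|---|---|
| $1/2$ | 0.347 | 0.311 | 0.250 | 0.139 |
| $0$ | 0.693 | 0.550 | 0.500 | 0.278 |
| $-1/2$ | 1.174 | 0.772 | 0.750 | 0.418 |

The difference between the first two rates in each row is the exact price of guaranteed convergence on $\mathcal P(K)$.
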